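\documentclass[10pt]{amsart}
\usepackage{amsmath,amssymb}
\calclayout
\usepackage{enumerate}
\usepackage[pdfborder={0 0 0}]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\1}{\mathbf{1}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\supp}{supp}

\begin{document}
\title[Near-Optimality of the Martingale Schr\"odinger Bridge]{The Martingale Schr\"odinger Bridge Is Nearly Optimal for Every Power Cost}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The martingale Schr\"odinger bridge between two laws on the real line is their martingale coupling of least relative entropy. Its definition involves no transport cost. We show that it nevertheless solves martingale transport problems for all power costs at once, up to factors independent of the marginals: it maximizes $E|Y-X|^p$ up to a universal constant for $0<p\le2$, and it minimizes $\|Y-X\|_{L^p}$ up to a factor $C\sqrt p$ for $p\ge2$. The order $\sqrt p$ is sharp, and finite entropy is the only assumption. In the plane, no such bound holds for any $p\ne2$.
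\end{abstract}

\maketitle

\section{Introduction}

Entropic optimal transport, the static form of Schr\"odinger's bridge problem \cite{Leonard}, minimizes
\begin{align}\label{eq:EOT}
\int c\,d\pi+\eps H(\pi|\mu\otimes\nu)
\end{align}
over the couplings $\pi$ of two probability measures $\mu,\nu$. Here $c$ is a cost function and $H$ is relative entropy. For small $\eps$, the minimizer approximates an optimal transport. For large $\eps$, it forgets the cost and approaches the coupling of least entropy, $\mu\otimes\nu$. As a transport plan, the latter can be arbitrarily poor: it moves mass over long distances even when $\mu=\nu$.

This paper concerns the coupling of least entropy under a martingale constraint. Let $\mu,\nu$ be laws on $\R$ in convex order and let $\cM(\mu,\nu)$ consist of the laws of pairs $(X,Y)$ with $X\sim\mu$, $Y\sim\nu$ and $E[Y|X]=X$. The \emph{martingale Schr\"odinger bridge} $\pi^*$ is the solution of
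\begin{align}\label{eq:MSB}
\inf_{\pi\in\cM(\mu,\nu)}H(\pi|\mu\otimes\nu).
\end{align}
Following a dynamic proposal of Henry-Labord\`ere \cite{HL}, this problem was studied by Nutz and Wiesel \cite{NW}. They proved, under conditions on the marginals, that
\begin{align}\label{eq:gibbs}
\frac{d\pi^*}{d(\mu\otimes\nu)}(x,y)=e^{f(x)+g(y)-h(x)(y-x)}
\end{align}
for certain potentials $f,g,h$. We ask how far $\pi^*$ moves its mass, compared with the other martingale couplings of the same marginals. In other words, how much is lost in martingale optimal transport \cite{BHP} if one ignores the cost altogether and uses the bridge?

The answer is that only a universal factor is lost. Write $Z=Y-X$. All martingale couplings give the same value to $E[Z^2]$, and those that spread this amount evenly over their jumps have large moments of order $p<2$ and small moments of order $p>2$. We prove that there is a numerical constant $C$ such that, whenever \eqref{eq:MSB} is finite,
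\begin{align}
\sup_{\pi\in\cM(\mu,\nu)}E^\pi|Z|^p&\le C\,E^{\pi^*}|Z|^p, &&0<p\le2,\label{eq:low}\\
\|Z\|_{L^p(\pi^*)}&\le C\sqrt p\inf_{\pi\in\cM(\mu,\nu)}\|Z\|_{L^p(\pi)}, &&2\le p<\infty.\label{eq:high}
\end{align}
For $p=1$ one can take $C=7$. Thus the bridge prices a forward-start straddle at no less than one seventh of the model-free upper bound of Hobson and Neuberger \cite{HN}, whatever the marginals.

Both inequalities are instances of Theorem~\ref{thm:main}, which treats all increasing concave or convex functions of $Z^2$. The theorem also covers the endpoint $p=\infty$: if a single martingale coupling has increments bounded by $a$, then the conditional laws of the bridge are uniformly subgaussian at scale $a$. The order $\sqrt p$ in \eqref{eq:high} cannot be improved (Example~\ref{ex:sharp}). The phenomenon is special to the line, as both inequalities fail in $\R^2$ for every $p\neq2$ (Example~\ref{ex:plane}).

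The closest earlier work is by Jourdain and Shao \cite{JS1}, who ask whether the Hobson--Neuberger coupling is an exact optimizer for all the problems in \eqref{eq:low} and \eqref{eq:high}. They prove this under restrictive conditions and show that it fails in general. Approximate optimizers can be obtained from Root's embedding \cite{Root}, by combining its optimality \cite{Rost} with the Burkholder--Davis--Gundy inequalities. That argument requires $p>1$ and says nothing about the bridge. The martingale Wasserstein inequalities \cite{JM1,JM2,JS2} bound $E^\pi|Z|^p$ in terms of a Wasserstein distance between the marginals. For $p\ge2$ they apply to every martingale coupling \cite{JS2}, including $\pi^*$, but for the same reason they cannot distinguish good couplings from bad ones (see Example~\ref{ex:gauss}). To our knowledge, no comparison between the cost of $\pi^*$ and the optimal cost was known that is uniform in the marginals.

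Our proofs start from the observation that the conditional laws in \eqref{eq:gibbs} are exponential tilts of one another. Guo, Juillet and Tang \cite{GJT} used this, for certain discrete marginals, to show that these laws are stochastically ordered. We use the stronger property of total positivity \cite{Karlin}. It turns out to imply \eqref{eq:low} by itself, so that this inequality also holds for local volatility models and Bass martingales (Theorem~\ref{thm:TP}). For a convolution kernel, total positivity means log-concavity, and one may view the result as a spatially inhomogeneous version of Borell's equivalence of moments for log-concave laws \cite{Borell}. The Gaussian order in \eqref{eq:high} does not follow from total positivity. It comes from a lower bound on the variation of the potential $h$. Remark~\ref{rk:idea} explains the argument.

Other recent work on the bridge has focused on dual attainment \cite{CMS}, on Sinkhorn's algorithm \cite{CCRW,KRW}, and on its multidimensional and continuous-time descriptions \cite{BBBL}. When $\nu$ is strongly log-concave, the concavity of $g$ (see \cite{BBBL}) makes the conditional laws subgaussian, and Ercan \cite{Ercan} has a contraction theorem of this type for stretched Brownian motion. Those bounds are at the scale of $\nu$. Ours are at the scale of the best transport, which can be much smaller, and they require no convexity or regularity of the marginals.

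We state the results in Section~\ref{se:main} and prove them in Section~\ref{se:proofs}. Section~\ref{se:closing} gives three examples that mark their limits.

\section{Main Results}\label{se:main}

Throughout, $\mu,\nu$ are probability measures on $\R$ with finite first moments such that $\cM(\mu,\nu)\ne\emptyset$. We denote the coordinates of $\R^2$ by $(X,Y)$ and set $Z=Y-X$. For a coupling $\pi$, the expectation is $E^\pi$ and the conditional law of $Y$ given $X=x$ is $\pi_x$. Expectations of nonnegative functions are allowed to be infinite.

\begin{assumption}\label{ass}
Some $\pi\in\cM(\mu,\nu)$ satisfies $H(\pi|\mu\otimes\nu)<\infty$.
\end{assumption}

This is what is needed to define the bridge: as $\cM(\mu,\nu)$ is convex and weakly compact and the entropy is lower semicontinuous and strictly convex, \eqref{eq:MSB} then has a unique minimizer $\pi^*$. We do not assume irreducibility or any condition on the supports.

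\begin{theorem}[Near-optimality]\label{thm:main}
There is a universal constant $C$ such that, under Assumption~\ref{ass}, the following hold for every $\pi\in\cM(\mu,\nu)$.
\begin{enumerate}[(i)]
\item If $\Phi:[0,\infty)\to[0,\infty)$ is nondecreasing and concave, then
\[
E^\pi[\Phi(Z^2)]\le C\,E^{\pi^*}[\Phi(Z^2)].
\]
Moreover, $E^\pi|Z|\le7\,E^{\pi^*}|Z|$.
\item If $\Phi:[0,\infty)\to[0,\infty)$ is nondecreasing and convex, then
\[
E^{\pi^*}[\Phi(Z^2)]\le E^\pi[\Phi(C^2G^2Z^2)],
\]
where $G$ is a standard Gaussian variable independent of $(X,Y)$.
\item If $|Z|\le a$ $\pi$-a.s.\ for some $a>0$, then for $\mu$-a.e.\ $x$,
\[
\pi^*_x(|Y-x|>t)\le2e^{-t^2/(Ca)^2}\qquad\text{for all }t\ge0.
\]
\end{enumerate}
\end{theorem}

The proof gives $C=10^4$. We have not tried to optimize the constants, and we do not know their best values. The first corollary records the case of power costs. It also shows that for these costs, entropic regularization loses at most a fixed factor, however large the regularization parameter is.

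\begin{corollary}[Power costs]\label{co:power}
Under Assumption~\ref{ass}, the inequalities \eqref{eq:low} and \eqref{eq:high} hold. If the supremum in \eqref{eq:low}, respectively the infimum in \eqref{eq:high}, is finite, then the inequality remains true for any $\eps>0$ when $\pi^*$ is replaced by a minimizer of \eqref{eq:EOT} over $\cM(\mu,\nu)$, with $c=-|y-x|^p$, respectively $c=|y-x|^p$.
\end{corollary}

\begin{proof}
Take $\Phi(s)=s^{p/2}$ in Theorem~\ref{thm:main} and use $\|G\|_{L^p}\le\sqrt p$ for $p\geq2$. In the second claim, it follows that \eqref{eq:EOT} is finite at $\pi^*$. A minimizer $\pi^\eps$ has at least the entropy of $\pi^*$, hence $\int c\,d\pi^\eps\le\int c\,d\pi^*$.
\end{proof}

The construction in \cite{NW} is built on the sign condition $xh(x)\le0$. Part (iii) gives a quantitative form of the monotonicity behind that condition.

\begin{corollary}\label{co:h}
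In the situation of Theorem~\ref{thm:main}(iii), suppose that $\pi^*$ has the form \eqref{eq:gibbs}. Then, with a universal constant $C'$,
\[
h(x)-h(x')\ge\frac{x'-x}{C'a^2}\qquad\text{for all $x<x'$ in a set of full $\mu$-measure.}
\]
\end{corollary}

\begin{proof}
Let $\Lambda(s)=\log\int e^{s(y-x)}\pi^*_x(dy)$. As $Y-x$ is centered and subgaussian under $\pi^*_x$, we have $0\le\Lambda(s)\le C''a^2s^2$ with $C''$ universal. By \eqref{eq:gibbs}, the number $\tau=h(x)-h(x')$ satisfies $\Lambda'(\tau)=x'-x$. Thus $\tau>0$, and convexity yields $x'-x\le(\Lambda(2\tau)-\Lambda(\tau))/\tau\le4C''a^2\tau$.
\end{proof}

Part (i) extends to a larger class of couplings. For $A,A'\subseteq\R$, write $A<A'$ if every point of $A$ lies to the left of every point of $A'$. A coupling $\hat\pi$ is \emph{totally positive} (of order two) if
\begin{align}\label{eq:TP}
\hat\pi(A\times B')\,\hat\pi(A'\times B)\le\hat\pi(A\times B)\,\hat\pi(A'\times B')\qquad\text{for all Borel sets }A<A',\ B<B'.
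\end{align}

\begin{theorem}[Totally positive couplings]\label{thm:TP}
Theorem~\ref{thm:main}(i) holds, without Assumption~\ref{ass}, when $\pi^*$ is replaced by any totally positive $\hat\pi\in\cM(\mu,\nu)$.
\end{theorem}

\begin{remark}
The two-time laws of a continuous strong Markov process on $\R$ are totally positive by the theorem of Karlin and McGregor \cite{KM}, and \eqref{eq:TP} is preserved when nondecreasing maps are applied to the coordinates. Theorem~\ref{thm:TP} therefore covers martingale diffusions, as well as the Bass martingales of \cite{BBHK}.
\end{remark}

\section{Proofs}\label{se:proofs}

All claims are trivial if $\nu$ is a Dirac mass, so we exclude that case. For a level $k\in\R$, define the overshoot of a jump from $x$ to $y$ by
\[
\lambda_k(x,y)=\begin{cases}(y-k)^+&\text{if }x\le k,\\ (k-y)^+&\text{if }x>k.\end{cases}
\]
Then $\lambda_k(x,y)=(y-k)^+-(x-k)^+-\1_{x>k}(y-x)$. In terms of the potential function $\varphi_\mu(k)=\int|x-k|\,\mu(dx)$, this gives the familiar identities
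\begin{align}\label{eq:D}
E^\pi[\lambda_k]=D(k):=\tfrac12\big(\varphi_\nu(k)-\varphi_\mu(k)\big)\quad\text{for all }\pi\in\cM(\mu,\nu),\qquad\int\lambda_k(x,y)\,dk=\tfrac12(y-x)^2.
\end{align}

\begin{remark}[Proof idea]\label{rk:idea}
By \eqref{eq:D}, all martingale couplings have the same expected overshoot at each level. They differ in whether they produce it by frequent short jumps or by rare long ones. We have to show that the bridge uses long jumps only where they are unavoidable.

Suppose that some conditional law of the bridge is concentrated near a point $z$. We think of this law as an anchor at $z$. By total positivity, a jump that arrives near $z$ from afar is unlikely to go much further, no matter how little mass the anchor carries. For (i), consider a jump $(x,y)$ of a competitor. If there are anchors near $x$ and $y$, then the bridge crosses the levels in between with overshoots of order at most $|y-x|$. If not, the bridge itself makes jumps of at least that order near $x$ or $y$. This alternative leads to a pathwise bound on the cost by a function whose expectation depends only on the marginals.

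For (ii) and (iii), suppose that an interval of length $L$ contains anchors at spacing $R$. Neighboring anchors are nearly singular, so $h$ must change by about $1/R$ between them, and by $L/R^2$ in total. The exponential form then suppresses jumps across the interval by a factor $e^{-cL^2/R^2}$. At a level that has no anchor at scale $R$, on the other hand, every martingale coupling must make jumps of order at least $R$.
\end{remark}

We first reduce to finitely supported $\mu$. We use the following part of \cite[Theorem~2.4]{NW}. \emph{Suppose that some element of $\cM(\mu,\nu)$ has finite entropy and is equivalent to $\mu\otimes\nu$, and that $\nu$ charges both $(-\infty,\inf\supp\mu]$ and $[\sup\supp\mu,\infty)$. Then $\pi^*$ has the form \eqref{eq:gibbs} with real-valued $f,g,h$.} The approximation below, by conditional means and contraction, is also used in \cite{Ercan} for stretched Brownian motion.

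\begin{lemma}\label{le:approx}
There are finitely supported $\mu_n\to\mu$ such that every $\pi\in\cM(\mu,\nu)$ is a weak limit of couplings $\pi^n\in\cM(\mu_n,\nu)$. Either one of the following can be arranged in addition.
\begin{enumerate}[(a)]
\item If $\pi$ is totally positive, then so is $\pi^n$.
\item Under Assumption~\ref{ass}, the bridges $\pi_n^*$ of $(\mu_n,\nu)$ have the form \eqref{eq:gibbs} and converge weakly to $\pi^*$.
\end{enumerate}
\end{lemma}

As $\mu_n$ is dominated by $\nu$ in convex order, $|X|+|Y|$ is uniformly integrable along these sequences. Hence the convergence extends to continuous functions of linear growth.

\begin{proof}
After a translation, $\mu$ and $\nu$ are centered. Take refining finite partitions of $\R$ into intervals that generate the Borel sets, and let $X_n$ be the conditional mean of $X$ given the cell that contains it. Then $X_n\to X$ in $L^1(\mu)$. Given $\eta_n\in[0,1)$ with $\eta_n\to0$, let $\mu_n$ be the law of $(1-\eta_n)X_n$ and
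\[
\pi^n=(1-\eta_n)\,\mathrm{Law}_\pi\big((1-\eta_n)X_n,Y\big)+\eta_n\,\mu_n\otimes\nu .
\]
Since $E^\pi[Y|X_n]=X_n$, we have $\pi^n\in\cM(\mu_n,\nu)$, and clearly $\pi^n\to\pi$. The choice $\eta_n=0$ gives (a), because $X_n$ is a nondecreasing function of $X$.

For (b), take $\eta_n>0$. The density of $\pi^n$ with respect to $\mu_n\otimes\nu$ is then bounded and bounded away from zero, and $\supp\mu_n$ lies in the interior of the convex hull of $\supp\nu$. So $\pi_n^*$ has the form \eqref{eq:gibbs}. By convexity and the data processing inequality,
\[
H(\pi_n^*|\mu_n\otimes\nu)\le H((\pi^*)^n|\mu_n\otimes\nu)\le H(\pi^*|\mu\otimes\nu).
\]
The sequence $(\pi_n^*)$ is tight and its limit points belong to $\cM(\mu,\nu)$. By the joint lower semicontinuity of $H$, each of them solves \eqref{eq:MSB} and thus equals $\pi^*$.
\end{proof}

In the next three lemmas, \emph{$\mu$ has finite support $\cX$ and $\hat\pi\in\cM(\mu,\nu)$ is totally positive.} We write $P_x=\hat\pi_x$ and $E_x$ for the corresponding expectation. This setting is invariant under the reflection $(x,y)\mapsto(-x,-y)$, so each estimate for upward jumps has a mirror image for downward jumps.

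The setting includes the couplings $\pi_n^*$. Indeed, under \eqref{eq:gibbs},
\begin{align}\label{eq:tilt}
\frac{dP_{x'}}{dP_x}(y)=\mathrm{const}\cdot e^{(h(x)-h(x'))y},\qquad x,x'\in\cX.
\end{align}
A nonincreasing density cannot raise the mean, so $h$ is strictly decreasing on $\cX$. Hence \eqref{eq:tilt} is increasing in $y$ for $x<x'$, which implies \eqref{eq:TP}.

We recall a standard consequence of total positivity.

\begin{lemma}\label{le:MLR}
Let $x<x'$ be in $\cX$, let $w\ge0$ be bounded and Borel, and let $\psi$ be nondecreasing and of linear growth. Then
\[
E_x[\psi w]\,E_{x'}[w]\le E_{x'}[\psi w]\,E_x[w].
\]
\end{lemma}

\begin{proof}
The antisymmetric measure $\sigma=P_x\otimes P_{x'}-P_{x'}\otimes P_x$ is nonnegative on all rectangles $B\times B'$ with $B<B'$, hence on all Borel subsets of $\{y<y'\}$. The right-hand side minus the left-hand side equals $\int_{\{y<y'\}}w(y)w(y')(\psi(y')-\psi(y))\,d\sigma$.
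\end{proof}

To make the notion of an anchor precise, set
\[
\rho(z)=\min_{x\in\cX}E_x|Y-z|,\qquad z\in\R,
\]
and let $\xi(z)\in\cX$ be a minimizer. The function $\rho$ is $1$-Lipschitz, and $|\xi(z)-z|\le\rho(z)$ by Jensen's inequality. We begin with the cost $|y-x|$, where the argument is simplest.

\begin{lemma}\label{le:straddle}
For every $\pi\in\cM(\mu,\nu)$, we have $E^\pi|Z|\le7\,E^{\hat\pi}|Z|$.
\end{lemma}

\begin{proof}
Let $m=E^{\hat\pi}|Z|$. From $\rho(y)\le|y-x|+E_x|Y-x|$ we get $\int\rho\,d\mu\le m$ and $\int\rho\,d\nu\le2m$. The crossing probability $J(k)=\hat\pi(\lambda_k>0)$ satisfies $\int J\,dk=m$.

Let $z-k>\rho(z)$, so that $\xi(z)>k$. Under $P_{\xi(z)}$, the variable $|Y-z|$ has mean $\rho(z)$ and exceeds this value on $\{Y\le k\}$. Therefore $\{Y>k\}$ has positive probability and $E_{\xi(z)}[Y-k\,|\,Y>k]\le z-k+\rho(z)$. Lemma~\ref{le:MLR} with $w=\1_{(k,\infty)}$ now gives
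\[
E_x(Y-k)^+\le(z-k+\rho(z))\,P_x(Y>k)\qquad\text{for all }x\in\cX,\ x\le k.
\]
Together with its mirror image, this shows that if $k$ lies between two real numbers $x,y$ with $|k-x|>\rho(x)$ and $|k-y|>\rho(y)$, then
\begin{align}\label{eq:DJ}
D(k)\le J(k)\max\{|k-x|+\rho(x),\,|k-y|+\rho(y)\}.
\end{align}

Set $\omega=J/D$, with $\omega=\infty$ where $D=0$ and the convention $0\cdot\infty=0$. We claim that for all $x,y\in\R$,
\begin{align}\label{eq:path1}
|y-x|\log2\le(2-\log2)\rho(x)+(\tfrac12+\log2)\rho(y)+\int\omega(k)\lambda_k(x,y)\,dk.
\end{align}
Write $s=|y-x|$, $\alpha=\rho(x)$, $\beta=\rho(y)$. We may assume $\alpha+\beta<s$, as the claim is obvious otherwise. By \eqref{eq:DJ}, the integral in \eqref{eq:path1} is at least $\int_\alpha^{s-\beta}F(v)\,dv$, where $F(v)=(s-v)/\max\{v+\alpha,s-v+\beta\}$. Splitting at $v=(s+\beta-\alpha)/2$, we compute
\begin{align*}
\int_0^sF(v)\,dv&=\beta-\alpha-\beta\log\frac{2(s+\beta)}{s+\alpha+\beta}+(s+\alpha)\log\frac{2(s+\alpha)}{s+\alpha+\beta}\\
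&\ge s\log2-(1-\log2)\alpha-\beta\log2,
\end{align*}
where we used $\log(1+t)\le t$ with $t=\beta/(s+\alpha)$. As $F\le1$ on $(0,\alpha)$ and $F\le1/2$ on $(s-\beta,s)$, the claim follows. Integrating \eqref{eq:path1} under $\pi$ and using \eqref{eq:D} yields $E^\pi|Z|\le(1+4/\log2)\,m\le7m$.
\end{proof}

A general concave function of $Z^2$ is a mixture of truncated squares. These costs give no control on the length of the long jumps, and two further uses of total positivity are needed to compensate.

\begin{lemma}\label{le:trunc}
For every $\pi\in\cM(\mu,\nu)$ and $a>0$, we have $E^\pi[Z^2\wedge a^2]\le2000\,E^{\hat\pi}[Z^2\wedge a^2]$.
\end{lemma}

\begin{proof}
By scaling, we may take $a=1$. Define
\[
v(x)=E_x[(Y-x)^2\wedge1],\qquad m=\int v\,d\mu,\qquad T(k)=E^{\hat\pi}[\lambda_k\wedge1],
\]
and let $N$ be the set of all $k\in\R$ within distance $1$ of some $z\in\cX$ with $v(z)\le1/4$. The role of $\rho$ is now played by
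\[
\bar\rho(z)=\min_{x\in\cX}\big\{(|z-x|\wedge1)+\sqrt{v(x)}\big\}.
\]
Choosing $x=X$ in the minimum shows that
\begin{align}\label{eq:rhobar}
\int\bar\rho^2\,d\mu\le m,\qquad\int\bar\rho^2\,d\nu\le4m.
\end{align}

\emph{Step 1.} We show that $\int_NT(k)\,dk\le9m$. Fix $x\in\cX$ and let $k\in N$, $k\ge x+3$. There is $z\in\cX$ with $|z-k|\le1$ and $v(z)\le1/4$. Then $z>x$ and $P_z(|Y-k|\le2)\ge3/4$, so \eqref{eq:TP} implies $P_x(Y>k+2)\le\frac13P_x(|Y-k|\le2)$. Consequently,
\[
\int_{N\cap[x+3,\infty)}P_x(Y>k)\,dk\le\frac43\int_{x+3}^\infty P_x(|Y-k|\le2)\,dk\le\frac{16}3P_x(Y\ge x+1).
\]
For the remaining levels we use $\int_x^{x+3}((y-k)^+\wedge1)\,dk\le3((y-x)^+\wedge1)^2$. Thus
\[
\int_{N\cap[x,\infty)}E_x[\lambda_k(x,Y)\wedge1]\,dk\le9\,E_x\big[((Y-x)^+\wedge1)^2\big].
\]
Add the mirror image and integrate over $x$.

\emph{Step 2.} Let $y_1<y_2$ be real numbers, $s=y_2-y_1$ and $t=s\wedge1$. Suppose that $\bar\rho(y_1),\bar\rho(y_2)\le t/12$. We show that
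\begin{align}\label{eq:DT}
D(k)\le14\,\frac st\,T(k)\qquad\text{for all }k\in[y_1+t/3,\,y_2-t/3].
\end{align}
Choose $x_i\in\cX$ with $|x_i-y_i|+\sqrt{v(x_i)}\le t/12$. Then $x_1<k<x_2$ and $x_2-x_1\le7s/6$. The $L^2(P_{x_i})$-norm of $|Y-y_i|\wedge1$ is at most $t/12$, so Chebyshev's inequality gives
\begin{align}\label{eq:cheb}
P_{x_1}(Y>k)\le1/4,\qquad P_{x_2}(Y>k+t/6)\ge3/4.
\end{align}
Let $b(x)=E_x(Y-k)^+$. We apply Lemma~\ref{le:MLR} three times. With $w=\1_{(k,\infty)}$ and $\psi(y)=y-k$, it yields $b(x_1)\le b(x_2)/3$ by \eqref{eq:cheb}. With $w=1$ and $\psi(y)=y\wedge k$, it yields $x_1-b(x_1)\le x_2-b(x_2)$ by the martingale property. Hence
\[
b(x_2)\le\tfrac32(x_2-x_1)\le\tfrac74s.
\]
Finally, take $w(y)=(y-k)^+\wedge1$ and $\psi(y)=(y-k)\vee1$, so that $\psi w=(y-k)^+$. As $E_{x_2}[w]\ge t/8$ by \eqref{eq:cheb}, we obtain
\[
E_x(Y-k)^+\le14\,\frac st\,E_x[(Y-k)^+\wedge1]\qquad\text{for all }x\in\cX,\ x\le k.
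\]
The mirror image covers $x>k$, and \eqref{eq:DT} follows by integration.

\emph{Step 3.} Set $\omega=\1_NT/D$, where now $0/0:=1$. We claim that for all $x,y\in\R$,
\begin{align}\label{eq:path2}
(y-x)^2\wedge1\le144\big(\bar\rho(x)^2+\bar\rho(y)^2\big)+126\int\omega(k)\lambda_k(x,y)\,dk.
\end{align}
Let $s=|y-x|>0$ and $t=s\wedge1$. We may assume $\bar\rho(x),\bar\rho(y)\le t/12$. Consider the levels $k$ between $x$ and $y$ with $t/3\le|k-x|\le2t/3$. They belong to $N$, as one sees from the minimizer defining $\bar\rho(x)$. They satisfy $\lambda_k(x,y)\ge s/3$, and $\omega(k)\ge t/(14s)$ by Step~2. The integral is therefore at least $t^2/126$, proving \eqref{eq:path2}.

Integrating \eqref{eq:path2} under $\pi$ and using \eqref{eq:D}, \eqref{eq:rhobar} and Step~1, we conclude that $E^\pi[Z^2\wedge1]\le(144\cdot5+126\cdot9)\,m\le2000\,m$.
\end{proof}

\begin{proof}[Proof of Theorems~\ref{thm:main}(i) and~\ref{thm:TP}]
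By Lemma~\ref{le:approx}, the inequalities of Lemmas~\ref{le:straddle} and~\ref{le:trunc} extend to arbitrary $\mu$, both for totally positive $\hat\pi$ and for $\hat\pi=\pi^*$. A nondecreasing concave $\Phi\ge0$ is a mixture, with nonnegative weights, of the functions $1$, $\1_{s>0}$, $s$ and $s\wedge a^2$, $a>0$. The second and third are the increasing limits of $(s\wedge a^2)/a^2$ as $a\downarrow0$ and of $s\wedge a^2$ as $a\uparrow\infty$. The claims follow by monotone convergence and Tonelli's theorem.
\end{proof}

We turn to convex costs. For general marginals, define a length scale at each level by
\begin{align}\label{eq:r}
r(k)=\max\Big\{t\ge0:\ \int(t-|x-k|)^+\,\mu(dx)\le2D(k)\Big\}.
\end{align}
The condition in \eqref{eq:r} can also be written as $\frac12(\varphi_\mu(k-t)+\varphi_\mu(k+t))\le\varphi_\nu(k)$. The function $r$ is finite and upper semicontinuous. The next lemma says that no martingale coupling can avoid jumps of order $r(k)$ across $k$.

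\begin{lemma}\label{le:lower}
Let $\pi\in\cM(\mu,\nu)$. Then $E^\pi[\lambda_k\1_{|Z|>r(k)/4}]\ge D(k)/2$ for all $k$. Consequently, for any nondecreasing $q:[0,\infty)\to[0,\infty)$,
\[
\int q(r(k))D(k)\,dk\le E^\pi[Z^2q(4|Z|)].
\]
\end{lemma}

\begin{proof}
On $\{|Z|\le r(k)/4\}$ we have $\lambda_k\le(|Z|-|X-k|)^+\le\frac14(r(k)-|X-k|)^+$. By \eqref{eq:r}, this event contributes at most $D(k)/2$ to $E^\pi[\lambda_k]=D(k)$, which is the first claim. It implies $q(r(k))D(k)\le2E^\pi[\lambda_k\,q(4|Z|)]$. Now integrate over $k$ using \eqref{eq:D}.
\end{proof}

In the next two lemmas, \emph{$\mu$ has finite support $\cX$ and $\hat\pi\in\cM(\mu,\nu)$ has the form \eqref{eq:gibbs}.} We keep the notation $P_x$, $\rho$, $\xi$ and set $D_x(k)=E_x[\lambda_k(x,Y)]$. Note that $\rho>0$, because $P_x$ is equivalent to $\nu$. Moreover, $2D_x(k)=E_x|Y-k|-|x-k|\ge(\rho(k)-|x-k|)^+$, and integrating over $x$ shows that
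\begin{align}\label{eq:rhor}
\rho(k)\le r(k).
\end{align}

\begin{lemma}\label{le:h}
Let $s=k'-k>0$ and $\rho(k),\rho(k')\le s/16$. Then $h(\xi(k))-h(\xi(k'))\ge1/s$.
\end{lemma}

\begin{proof}
As $\xi(k)<\xi(k')$, the difference $\tau=h(\xi(k))-h(\xi(k'))$ is positive. Let $P=P_{\xi(k)}$ and $P'=P_{\xi(k')}$, and let $I,I'$ be the closed intervals of radius $s/4$ around $k,k'$. Markov's inequality gives $P(I),P'(I')\ge3/4$, hence $P(I'),P'(I)\le1/4$. Since $I\cup I'$ has diameter $3s/2$, \eqref{eq:tilt} implies
\[
\tfrac9{16}\le P(I)P'(I')\le e^{3\tau s/2}P(I')P'(I)\le\tfrac1{16}e^{3\tau s/2}.
\]
Thus $\tau s\ge\frac23\log9>1$.
\end{proof}

The following tail bound is the central estimate for (ii) and (iii).

\begin{lemma}\label{le:tail}
For all $x\in\cX$ and $u>0$,
\[
P_x(|Y-x|>10u)\le\frac3{u^2}\int_{\{u\le|k-x|\le10u\}}\exp\Big(-\frac{u^2}{(32\rho(k))^2}\Big)D_x(k)\,dk.
\]
\end{lemma}

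\begin{proof}
The form \eqref{eq:gibbs} is preserved when the same affine change of variables is applied to both coordinates. By translation, scaling and reflection, it suffices to take $x=0$ and show
\begin{align}\label{eq:tail0}
P_0(Y>10)\le3\int_1^{10}e^{-(32\rho(k))^{-2}}D_0(k)\,dk.
\end{align}
If $\rho(6)>1/2$, then for $k\in[6,6+\frac14]$ we have $\rho(k)\ge1/4$ and $D_0(k)\ge3P_0(Y>10)$. The right-hand side of \eqref{eq:tail0} is then at least $\frac94e^{-1/64}P_0(Y>10)$, and we are done. So let $\rho(6)\le1/2$. We set $x'=\xi(6)\ge11/2$ and $\tau=h(0)-h(x')>0$.

\emph{Step 1.} We bound the tail in terms of $\tau$. By \eqref{eq:tilt},
\[
P_0(Y>10)\,P_{x'}([5,7])\le e^{-3\tau}P_0([5,7])\,P_{x'}(Y>10).
\]
Markov's inequality gives $P_{x'}([5,7])\ge1/2\ge P_{x'}(Y>10)$. Therefore
\begin{align}\label{eq:tau}
P_0(Y>10)\le e^{-3\tau}P_0(Y\ge5)\le e^{-3\tau}D_0(k)\qquad\text{for all }k\in[1,4].
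\end{align}

\emph{Step 2.} We relate $\tau$ to $\rho$. Define $R\in(0,1/32)$ by $(32R)^{-2}=1+3\tau$. We claim that $K=\{k\in[1,4]:\rho(k)\le R\}$ has Lebesgue measure less than $2$.

Suppose otherwise, and let $k_0<\dots<k_n$ be a maximal subset of $K$ with mutual distances at least $16R$. Then $K$ is covered by $n+1$ intervals of length $32R$. Hence $n+1\ge1/(16R)$, and so $n\ge1/(32R)$. All the points $\xi(k_i)$ lie in $[1-R,4+R]\subseteq(0,x')$. The monotonicity of $h$, Lemma~\ref{le:h} and the Cauchy--Schwarz inequality yield
\[
\tau\ge h(\xi(k_0))-h(\xi(k_n))\ge\sum_{i=1}^n\frac1{k_i-k_{i-1}}\ge\frac{n^2}3\ge\frac{1+3\tau}3,
\]
a contradiction.

The set $[1,4]\setminus K$ thus has measure at least $1$. On this set, $e^{-3\tau}=e^{1-(32R)^{-2}}\le3e^{-(32\rho(k))^{-2}}$. Integrating \eqref{eq:tau} over it proves \eqref{eq:tail0}.
\end{proof}

We now return to general marginals. We pass to the limit in this local estimate, before integrating, because $\nu$ need not have any moments beyond the first. Below, $e^{-\alpha/0}:=0$ for $\alpha>0$.

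\begin{lemma}\label{le:limit}
Let Assumption~\ref{ass} hold and set $D^*_x(k)=\int\lambda_k(x,y)\,\pi^*_x(dy)$. For each $u>0$ and $\mu$-a.e.\ $x$,
\begin{align}\label{eq:tail}
\pi^*_x(|Y-x|>10u)\le\frac3{u^2}\int_{\{u\le|k-x|\le10u\}}\exp\Big(-\frac{u^2}{(32r(k))^2}\Big)D^*_x(k)\,dk.
\end{align}
\end{lemma}

\begin{proof}
Take $\mu_n,\pi_n^*$ from Lemma~\ref{le:approx}(b), and let $r_n$ be the function \eqref{eq:r} for $(\mu_n,\nu)$. As $\varphi_{\mu_n}\to\varphi_\mu$ pointwise, we have $\limsup_nr_n\le r$. Let $\chi\ge0$ be continuous with compact support. Lemma~\ref{le:tail} and \eqref{eq:rhor} give
\[
E^{\pi_n^*}\big[\chi(X)\1_{|Z|>10u}\big]\le\frac3{u^2}\int\exp\Big(-\frac{u^2}{(32r_n(k))^2}\Big)E^{\pi_n^*}\big[\chi(X)\1_{u\le|k-X|\le10u}\,\lambda_k\big]\,dk.
\]
The function under the expectation is lower semicontinuous on the left, and upper semicontinuous of linear growth on the right. The integrand in $k$ is bounded and has compact support, uniformly in $n$. By the Portmanteau theorem and the reverse Fatou lemma, the inequality holds with $(\pi^*,r)$ in place of $(\pi_n^*,r_n)$. As $\chi$ was arbitrary, \eqref{eq:tail} follows.
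\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(ii)]
Let $a>0$. We insert \eqref{eq:tail} into
\[
E^{\pi^*}(Z^2-a^2)^+=\int_{a/10}^\infty200u\,\pi^*(|Z|>10u)\,du
\]
and bound the exponential by its value at $u=a/10$. For fixed $k\ne x$, the integral of $du/u$ over $\{u\le|k-x|\le10u\}$ is $\log10$. Since $\int D_x^*(k)\,\mu(dx)=D(k)$ and $600\log10\le1400$, we arrive at
\begin{align}\label{eq:stoploss}
E^{\pi^*}(Z^2-a^2)^+\le1400\int e^{-a^2/(320r(k))^2}D(k)\,dk\le1400\,E^\pi\big[Z^2e^{-a^2/(1280Z)^2}\big],
\end{align}
where the second inequality is Lemma~\ref{le:lower}. On the other hand, for $b\ge0$, the bound $(b+t)^2/2\le b^2+t^2$ gives
\[
E(G^2-b^2)^+\ge\frac2{\sqrt{2\pi}}\int_0^\infty t^2e^{-(b+t)^2/2}\,dt\ge\frac13e^{-b^2}.
\]
Thus $E(C^2G^2z^2-a^2)^+\ge\frac13C^2z^2e^{-a^2/(Cz)^2}$ for all $z\in\R$. For $C\ge1280$, comparison with \eqref{eq:stoploss} proves the claim for $\Phi(s)=(s-a^2)^+$, and the case $a=0$ follows by monotone convergence. Every nondecreasing convex $\Phi$ is a constant plus a mixture of these functions.
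\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(iii)]
By Lemma~\ref{le:lower}, $r(k)\le4a$ whenever $D(k)>0$. By Tonelli's theorem, the levels with $D(k)=0$ do not contribute to \eqref{eq:tail}, for $\mu$-a.e.\ $x$. Fix such an $x$ for which, in addition, \eqref{eq:tail} holds for all rational $u$ and $\pi_x^*$ has mean $x$. Let $m=\int|y-x|\,\pi_x^*(dy)<\infty$ and $b=1280a$. As $D_x^*\le m/2$, we obtain
\[
\pi_x^*(|Y-x|>t)\le\frac{270\,m}t\,e^{-t^2/b^2}
\]
for rational $t>0$, and then for all $t>0$ by right-continuity. Integrating over $t\ge3b$ gives
\[
m\le3b+270\,m\int_3^\infty e^{-s^2}\,\frac{ds}s\le3b+\frac m4,
\]
so that $m\le4b$. For $t\ge3b$, the tail is therefore at most $360e^{-t^2/b^2}\le e^{-t^2/(4b)^2}$. For $t\le3b$, we have $2e^{-t^2/(4b)^2}\ge1$. The claim follows for any $C\ge5120$.
\end{proof}

\section{Closing Remarks}\label{se:closing}

The first example shows that a general martingale coupling can be far from optimal, and that the bridge is not close to the opposite extremes.

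\begin{example}\label{ex:gauss}
Let $\mu=N(0,1)$ and $\nu=N(0,1+\delta)$, and let $\pi^0$ be the coupling under which $Z\sim N(0,\delta)$ is independent of $X$. Its log-density with respect to $\mu\otimes\nu$ is a quadratic polynomial, and so has the same integral under every $\pi\in\cM(\mu,\nu)$. Hence
\begin{align}\label{eq:pyth}
H(\pi|\mu\otimes\nu)=H(\pi|\pi^0)+H(\pi^0|\mu\otimes\nu),\qquad\pi\in\cM(\mu,\nu).
\end{align}
It follows that $\pi^*=\pi^0$ and $E^{\pi^*}|Z|^p=\delta^{p/2}E|G|^p$. By \cite{JM1}, there is also $\pi\in\cM(\mu,\nu)$ with $E^\pi|Z|\le2W_1(\mu,\nu)\le\delta$, where $W_1$ is the Wasserstein distance. As $E^\pi[Z^2]=\delta$, H\"older's inequality gives $E^\pi|Z|^p\ge\delta$ for all $p>2$. When $\delta\to0$, this coupling is worse than the bridge by an unbounded factor, both for $p=1$ and for $p>2$.
\end{example}

Next, the Gaussian factor in Theorem~\ref{thm:main} is needed, and total positivity alone does not produce it.

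\begin{example}\label{ex:sharp}
Let $W$ be integer-valued with $P(W=j)\propto e^{-j^2}$, so that $E[W]=0$ and $E[W^2]<1$. Let $X$ be independent of $W$ with law $\mu(\{i\})\propto e^{-\delta|i|}$ on $\mathbb Z$. Let $\pi^0$ be the law of $(X,X+W)$ and $\nu$ its second marginal. Up to a constant, the log-density of $\pi^0$ is $-(y-x)^2-\log\nu(\{y\})$, which has the same finite integral under all martingale couplings. Thus \eqref{eq:pyth} holds and $\pi^*=\pi^0$.

The numbers $b_j=E|W-j|-|j|\ge0$ sum to $E[W^2]<1$ and decay exponentially fast. For small $\delta>0$ and all $i\in\mathbb Z$, we therefore have
\[
2D(i)=\sum_j\mu(\{i-j\})\,b_j\le\mu(\{i\})\sum_je^{\delta|j|}b_j\le\mu(\{i\}).
\]
Let $\pi$ put mass $D(i)$ on each of the points $(i,i\pm1)$ and mass $\mu(\{i\})-2D(i)$ on $(i,i)$. Its second marginal is $\mu(\{i\})+D(i-1)-2D(i)+D(i+1)=\nu(\{i\})$. So $\pi\in\cM(\mu,\nu)$ and $|Z|\le1$ $\pi$-a.s. By contrast, the atom of $W$ at $\lceil\sqrt p\,\rceil$ shows that $\|Z\|_{L^p(\pi^*)}\ge c\sqrt p$ for all $p\ge2$ and some $c>0$. A single pair of marginals thus attains the order $\sqrt p$ in \eqref{eq:high} and the Gaussian decay in Theorem~\ref{thm:main}(iii).

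The construction of $\pi$ works equally well for $P(W=j)\propto e^{-2|j|}$. In that case $\pi^0$ is totally positive, as the law of $W$ is log-concave on $\mathbb Z$, but $\|Z\|_{L^p(\pi^0)}\ge cp$. Hence parts (ii) and (iii) do not extend to all totally positive couplings.
\end{example}

Finally, the bridge can be defined in any dimension \cite{BBBL}, but its near-optimality is lost already for finitely supported marginals in the plane.

\begin{example}\label{ex:plane}
Let $n\ge5$, $\alpha=2\pi/n$, $b=1/\cos\alpha$ and $e_j=(\cos j\alpha,\sin j\alpha)$. For $M\ge1$, consider
\[
\mu=M\delta_0+\frac1n\sum_{j=1}^n\delta_{e_j},\qquad\nu=M\delta_0+\frac1n\sum_{j=1}^n\delta_{be_j}.
\]
We omit the normalization by $M+1$, which affects neither the bridge nor ratios of costs. The \emph{tangential} coupling fixes the origin and sends $e_j$ to $be_{j-1}$ and $be_{j+1}$ with equal probability. It is a martingale coupling, and its cost $\int|y-x|^p\,d\pi$ is $(\tan\alpha)^p$.

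For any martingale coupling $\pi$, let $t=M-\pi(0,0)$ be the mass sent from the points $e_j$ to the origin. We have $E[Y\cdot e_j\,|\,X=e_j]=1$, while $Y\cdot e_j\le b$ with equality only for $Y=be_j$. Therefore $t\le t_0:=1-1/b$. Equality holds for exactly one coupling, the \emph{radial} one, which sends $e_j$ to $\{0,be_j\}$ and sends mass $t_0/n$ from the origin to each $be_j$. Its cost is $(b-1)^p/b+t_0(1+b^p)$.

The bridge minimizes $\sum\pi(x,y)\log\pi(x,y)$. For fixed $n$, this sum equals $M\log M-t\log M+O(1)$, uniformly in $\pi$. As $M\to\infty$, the bridge must then satisfy $t\to t_0$. The entries other than $\pi(0,0)$ range over a compact set independent of $M$, so the cost of the bridge converges to the radial cost.

For large $n$, the radial cost is of order $\alpha^{2p}+\alpha^2$ and the tangential cost is of order $\alpha^p$. Their ratio tends to $0$ if $p<2$ and to $\infty$ if $p>2$. In $\R^2$, neither \eqref{eq:low} nor \eqref{eq:high} can hold for $p\ne2$, even with a constant depending on $p$.
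\end{example}

\end{document}
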